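# A Bézout theorem for nonlinear channels: 2m+1 outputs equalize a generic m-input Volterra channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—A generic linear channel with more outputs than inputs can be inverted exactly by a finite impulse response (FIR) filter. This paper determines the corresponding threshold for Volterra channels. For every order $p\ge2$ and memory $M\ge1$, a generic channel with $m$ inputs has a polynomial FIR equalizer, exact on all noiseless input sequences, if and only if it has at least $2m+1$ outputs. Equalizer memory $6mM$ is sufficient. A single input thus needs three outputs, whereas a linear equalizer needs at least $\binom{M+p}{p-1}$. For generic odd-order baseband channels and peak-limited inputs, $2m+1$ complex outputs give a smooth FIR equalizer. For arbitrary sparse channels with one generic linear tap, $m+1$ outputs give a rational FIR equalizer that is exact on almost every input. These are existence results, and no bound is given on the arithmetic cost of the equalizers.

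**Index Terms**—Equalizers, Nonlinear systems, Volterra series, Antenna diversity, Sparse channels.

## I. INTRODUCTION

Satellite transponders, power amplifiers and recording media distort a signal nonlinearly and also spread it in time. The receiver has to undo both effects. Ideally it does so with a filter of finite memory, since such a filter needs no initial state and does not propagate errors.

For linear channels the problem is solved by diversity. Two outputs whose transfer functions have no common zero satisfy a Bézout identity, which supplies an exact FIR inverse [2], [3]. More generally, a generic channel with $m$ inputs needs $m+1$ outputs, however long its memory is. This fact underlies multichannel equalization, blind methods included [4].

Three main approaches exist for nonlinear channels. The $p$th-order inverse of Schetzen [5] cancels distortion up to a given order and leaves higher-order terms. Mileounis, Babadi, Kalouptsidis and Tarokh [1] invert a NARMA channel by a recursion. They require the present input to enter linearly, and point out that otherwise one faces polynomial roots that need not be unique. Giannakis and Serpedin [6] obtain exact linear FIR equalizers from several outputs, and López-Valcarce and Dasgupta [7] develop this approach further. Its price is a number of outputs that grows like $M^{p-1}$ for a channel of order $p$ and memory $M$.

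This paper shows that the growth disappears when the equalizer may itself be a Volterra filter. For generic channels with $p\ge2$ and $M\ge1$, the number of outputs required is exactly $2m+1$. The present input may enter polynomially, and neither weak nonlinearity nor a minimum-phase condition is assumed. Two further theorems treat baseband channels with peak-limited inputs, and arbitrary sparse channels with almost every input.

Section II formulates the problem and reviews earlier work. Section III presents the three theorems and their application to NARMA channels. Examples are given in Section IV and conclusions in Section V. The proofs are in the Appendices.

## II. VOLTERRA CHANNELS AND THEIR INVERSES

Let $x_t\in\mathbb F^m$ and $y_t\in\mathbb F^r$, $t\in\mathbb Z$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. A Volterra channel of memory $M$ is

$$y_t=F(w_t(x)),\qquad w_t(x)=(x_t,x_{t-1},\dots,x_{t-M}),\tag{1}$$

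where $F$ is a polynomial map. We call $w_t(x)$ the *window* at time $t$. The entry at lag $j$ of a window $w$ is written $w[j]\in\mathbb F^m$.

**Definition 1.** *An FIR equalizer of memory $\mu$ and delay $\delta$ is a map $G$ such that, for all inputs and all $t$,*

$$x_{t-\delta}=G(y_t,y_{t-1},\dots,y_{t-\mu}).\tag{2}$$

The components of $F$ are linear combinations of a *dictionary* of monomials in the window entries.

**Definition 2.** *A dictionary of monomials of degrees $1,\dots,p$, with $p\ge2$, is admissible if it contains all monomials of degree one or two, and the powers up to $p$ of each single entry.*

The full Volterra dictionary is admissible. It remains so after any cross terms of order three or more have been removed.

### A. Linear equalizers

Take $m=1$ and the full dictionary. Modulo time shifts there are $D=\binom{M+p}{p-1}$ monomials. As in [6], each can be viewed as a separate input of a linear channel with an $r\times D$ transfer matrix. A linear equalizer is a nonzero row vector that annihilates the $D-1$ columns belonging to nonlinear monomials. For generic coefficients and $r<D$, these columns have rank $r$. Hence a linear equalizer requires $r\ge D$.

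### B. Embedding theorems and polynomial inverses

The number $2m+1$ is familiar from Whitney's embedding theorem [8], whose dimension count underlies the memoryless case of (1). The delay embedding theorem of Sauer, Yorke and Casdagli [9] concerns finite-dimensional state sets, and uses polynomial perturbations whose degree grows with the number of delays. In continuous time, Busvelle and Gauthier [10] proved that one unknown function in a smooth system is generically identifiable from three outputs. Castella [11] computes polynomial inverses of polynomial mixtures by Gröbner bases.

These results do not yield a polynomial identity (2) for a generic channel with memory. In (1) the inputs form an infinite-dimensional space, the order may be as low as two, and the same finitely many coefficients act at every time.

## III. EXACT FIR EQUALIZATION

### A. The threshold 2m+1

**Theorem 1.** *Fix $m\ge1$, $M\ge0$ and an admissible dictionary.*

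*(a) Let $r\ge2m+1$. There is a nonzero polynomial $Q$ in the channel coefficients such that every real or complex channel with $Q\ne0$ has a polynomial FIR equalizer of memory $6mM$ and delay $4mM$. Its coefficients are rational functions of the channel coefficients, and are real if the channel is real.*

*(b) Let $r\le2m$ and $M\ge1$. The channels that have a polynomial FIR equalizer, of any memory and delay, form a set of Lebesgue measure zero. Moreover, a nonempty open set of real channels has no differentiable FIR equalizer.*

Appendix A contains the proof. A pair of inputs has $2m$ free numbers per sample, while equality of their outputs imposes $r$ equations per sample. The difficulty is that equations at different times involve the same coefficients and might be dependent. We show that a first dependence acts as a recurrence, which determines the two inputs from too few parameters to be compatible with a generic channel.

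A second difficulty is that the two ends of a finite output record can be ambiguous. This obstructs the passage from injectivity to a polynomial inverse. We prove that every input has unambiguous cutting times, at most $2mM+1$ samples apart.

A polynomial is Lipschitz on bounded sets. Hence, for inputs of bounded amplitude, output noise of amplitude $\varepsilon\le1$ causes an error of at most $C\varepsilon$ in every recovered sample. The constant depends on the channel and the amplitude bound, but not on time.

### B. Baseband channels

A bandpass nonlinearity produces only monomials with $k+1$ plain and $k$ conjugated factors, such as $x_tx_{t-1}\bar x_{t-2}$. Such channels have no quadratic terms and need a separate statement.

**Theorem 2.** *Consider a finite dictionary of such monomials, of memory $M$, that contains all those with $k=0$ and $k=1$. Let the channel have $m$ complex inputs and $r\ge2m+1$ complex outputs. For almost every choice of coefficients and every $R<\infty$, there is a $C^\infty$ map $G$ of memory $6mM$ and delay $4mM$ such that (2) holds for all inputs with $\sup_t\|x_t\|\le R$.*

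The proof is in Appendix B. In particular, three antennas suffice for one peak-limited user on a generic baseband channel.

### C. Sparse channels

Theorem 1 does not extend to every sparse dictionary, as Section IV-B shows. If a null set of inputs may be excluded, however, the nonlinear part can be arbitrary. Consider

$$y_t=N(w_t(x))+\Theta x_{t-d},\qquad 0\le d\le M,\tag{3}$$

where $\Theta$ is an $r\times m$ matrix. Here $N$ is any fixed polynomial map, either real, or complex in the inputs and their conjugates.

**Theorem 3.** *Let $r\ge m+1$ and $\nu=2m(m+1)M$. For every $N$, and every $\Theta$ outside a proper real algebraic set depending on $N$, there is a rational map $G$ such that*

$$x_{t-d}=G(y_{t-\nu},\dots,y_{t+\nu})$$

*whenever its denominator is nonzero. In the complex case $G$ may also involve conjugates. The denominator is not identically zero as a function of the input. Recovery is therefore almost sure for any input process whose finite-dimensional distributions have densities.*

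The proof is in Appendix C. The count $m+1$ cannot be lowered, as the square linear channel $y_t=\Theta x_t+x_{t-1}$ shows.

Theorem 3 is related to the primitive element theorems for difference fields of Cohn [12] and Pogudin [13]. We borrow their classical device of differentiating with respect to generic coefficients. Linear combinations with time-invariant coefficients do not give primitive elements in general [13, Example 3.3], so those theorems do not cover (3).

### D. NARMA channels

Suppose that the feedback has no input-output cross terms, as in the channels simulated in [1]:

$$y_t=h(y_{t-1},\dots,y_{t-M_y})+F(w_t(x)).\tag{4}$$

Here $h$ is a known polynomial map. The FIR prefilter $y_t-h(y_{t-1},\dots,y_{t-M_y})$ reduces (4) to (1). Theorems 1(a), 2 and 3 therefore apply, with the equalizer memory increased by $M_y$. No initial state is needed, and the exact identity does not require stability of (4).

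## IV. EXAMPLES

### A. A cubic channel with long memory

Table I compares the requirements for a generic channel with one input and the full dictionary of order $p=3$ and memory $M=50$.

**TABLE I. Outputs required for exact equalization**

| FIR equalizer | Inputs recovered | Outputs | Sufficient memory |
|---|---|---|---|
| Linear (Section II-A) | all | at least 1378 | — |
| Polynomial (Theorem 1) | all | 3, and no fewer | 300 |
| Rational (Theorem 3) | almost all | 2 | 400 |

### B. A sparse channel that needs s outputs

Consider the $s$-term channel

$$y_t=x_t\Big(c_0+\sum_{j=1}^{s-1}c_jx_{t-j}\Big),\qquad c_j\in\mathbb R^r.$$

If $r\le s-1$, then $c_1,\dots,c_{s-1}$ generically span $\mathbb R^r$. Choose the past inputs so that the bracket vanishes at $t=0$, and put $x_t=0$ for $t>0$. Then $x_0$ has no effect on any output. Thus a condition on the dictionary is needed in Theorem 1, and exceptional inputs are unavoidable in Theorem 3.

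## V. CONCLUSIONS

For generic Volterra channels with memory, exact polynomial FIR equalization is possible precisely when $r\ge2m+1$. The threshold does not depend on the order or the memory of the channel, and the equalizer memory can be taken linear in $M$. We have not bounded the degree, the number of terms or the noise gain of the equalizer. These questions remain open, as does the case of feedback with input-output cross terms.

## APPENDIX A: PROOF OF THEOREM 1

We work over $\mathbb C$ and write $\operatorname{td}$ for transcendence degree over $\mathbb Q$. Call $F$ *generic* if its coefficients are algebraically independent over $\mathbb Q$. Until the proof of part (b), $F$ is generic, $r\ge2m+1$, and $\ell=2mM$.

### A. Secant and tangent functionals

Let $V$ be the span of the dictionary and let $K=\dim V$. For windows $w,v$, define linear functionals on $V$ by

$$\Delta^1(w,v)\phi=\phi(w+v)-\phi(w),\qquad \Delta^0(w,v)\phi=D\phi(w)v.$$

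The *entries* of a functional are its values on the monomials. For $\kappa\in\{0,1\}$,

$$\Delta^\kappa(w,v)\phi=D\phi(w+\kappa v/2)\,v\qquad\text{if }\deg\phi\le2.\tag{5}$$

**Lemma 1.** *If $n$ linearly independent functionals with entries in a field $E$ annihilate every component of $F$, then $\operatorname{td}E\ge rn$.*

*Proof.* The coefficients of each component are $E$-linear combinations of $K-n$ of them. Hence $rK\le\operatorname{td}E+r(K-n)$. ∎

**Lemma 2.** *Suppose that $v[0],\dots,v[j]$ are not all zero. Then the entries of $w$ and $v$ at lags $0,\dots,j$ lie in the field generated by the values of $\Delta^\kappa(w,v)$ on the monomials of degree at most two in those lags.*

*Proof.* Put $c=w+\kappa v/2$, and let $a,b$ index scalar coordinates at these lags. By (5), the values are $v_a$ and $v_ac_b+v_bc_a$. Choose $a$ with $v_a\neq0$. Taking $b=a$ gives $c_a$, and the other values then give every $c_b$. ∎

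### B. Ghosts and chains

Fix an input $x$. A *ghost* on the time interval $[a,b]$ consists of a type $\kappa\in\{0,1\}$ and a sequence $u$ on $[a-M,b]$ such that

$$\Delta^\kappa(w_t(x),w_t(u))F=0,\qquad a\le t\le b.$$

A ghost of type 1 describes a second input with the same outputs. A ghost of type 0 is a null vector of the Jacobian.

A ghost is *active* at $t$ if $w_t(u)\ne0$. It is a *branch* if it is active throughout $[a,b]$ and $u_t=0$ for $t<a$.

A *chain* on an interval $I$ is a partition of $I$ into consecutive intervals, called *tiles*, with a ghost on each tile. Each ghost must be active throughout its tile, and all but the first must be branches. The restriction of a chain to a subinterval is again a chain.

For $t\in I$, let $\kappa_t$ and $v_t$ be the type and the window of the ghost on the tile of $t$, and put

$$\Delta_t=\Delta^{\kappa_t}(w_t(x),v_t).$$

We record all the ghosts in one sequence $u$ on $[\min I-M,\max I]$. It agrees with the first ghost up to the end of the first tile, and with each later ghost on that ghost's tile.

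Call lag $j$ *visible* at $t$ if $t$ is in the first tile, or if $t-j$ is in the tile of $t$. Then $v_t[j]=u_{t-j}$ if $j$ is visible, and $v_t[j]=0$ otherwise. If a lag is visible at $t$, so are all smaller lags.

**Lemma 3.** *The functionals $\Delta_t$ of any chain are linearly independent. Consequently $|I|\le\ell$.*

*Proof.* Given independence, Lemma 1 yields $r|I|\le2m(|I|+M)$, and hence $|I|\le2mM$.

Suppose that independence fails. Restrict the chain to a shortest dependent interval and relabel it $[0,n]$. Since $\Delta_0\ne0$, we have $n\ge1$. The functionals $\Delta_1,\dots,\Delta_n$ are independent, and

$$\Delta_0+\sum_{t=1}^n\lambda_t\Delta_t=0\tag{6}$$

for some scalars $\lambda_t$. Let $E$ be the field generated by the $\lambda_t$ and the entries of $x$ and $u$ on $[-M,n]$.

*Step 1: $E$ is generated by $(2m+1)n$ elements.*

Let $g\in[0,M]$ be the least index with $u_{-g}\ne0$. On linear monomials, (6) reads

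$$u_{-j}+\sum_{t=1}^n\lambda_tv_t[j]=0,\qquad 0\le j\le M.\tag{7}$$

Taking $j=g$, we find $t\ge1$ such that $\lambda_t\ne0$, lag $g$ is visible at $t$, and $u_{t-g}\ne0$. Since $u$ vanishes on $(-g,0]$, it follows that $t-g\ge1$.

For $0\le j\le g$, let $\tau_j$ be the largest $t\in[1,n]$ such that $\lambda_t\ne0$ and lag $j$ is visible at $t$. Put $\pi_j=\tau_j-j$. The $\tau_j$ are nonincreasing, so

$$n\ge\pi_0>\pi_1>\dots>\pi_g\ge1.$$

For $j<g$, equation (7) expresses $u_{\pi_j}$ as a $\mathbb Q(\lambda)$-linear combination of the $u_i$ with $1\le i<\pi_j$. Hence all $u_i$ with $i\ge1-g$ lie in the field generated by $\lambda$ and the $u_i$ in the following list:

$$\lambda_1,\dots,\lambda_n;\qquad x_i\ \ (1-g\le i\le n);\qquad u_i\ \ \big(i\in[1,n]\setminus\{\pi_0,\dots,\pi_{g-1}\}\big).\tag{8}$$

This list has $n+m(n+g)+m(n-g)=(2m+1)n$ scalar entries.

Now take $j=g,g+1,\dots,M$ in turn. On monomials in the lags $0,\dots,j$, the functionals $\Delta_1,\dots,\Delta_n$ involve only $x_i$ and $u_i$ with $i\ge1-j$. By (6), the values of $\Delta_0$ on these monomials lie in the field already generated. Lemma 2 then places $x_{-j}$ and $u_{-j}$ in that field. Thus (8) generates $E$.

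*Step 2: consequences of equality.*

Lemma 1 gives $\operatorname{td}E\ge rn\ge(2m+1)n$. So the entries of (8) are algebraically independent. In particular, every $\lambda_t$ is nonzero.

We claim that $g=0$. Otherwise $u_0=0$. Applying (6) to the square of coordinate $a$ at lag 0 gives

$$\sum_{t=1}^n\lambda_tu_{t,a}(2x_{t,a}+\kappa_tu_{t,a})=0.$$

Step 1 found a nonzero $u_{t,a}$ with $t\ge1$. For that $a$, this is a nontrivial affine relation among $x_{1,a},\dots,x_{n,a}$ over the field generated by the other entries of (8). This contradicts their independence.

Next we claim that $\kappa_n=0$ if $p\ge3$. Let $\xi$ be the first coordinate at lag 0, and put $e_t=u_{t,1}$ and $c_t=x_{t,1}+\kappa_te_t/2$. Then

$$\Delta_t\xi=e_t,\qquad\Delta_t\xi^2=2c_te_t,\qquad\Delta_t\xi^3=3c_t^2e_t+\kappa_te_t^3/4.$$

The numbers $S_k=\Delta_0\xi^k$ therefore satisfy

$$4S_1S_3=3S_2^2+\kappa_0S_1^4.$$

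Substitute $S_k=-\sum_{t\ge1}\lambda_t\Delta_t\xi^k$. Since $g=0$, the quantities $\lambda_t,c_t,e_t$ with $1\le t\le n$ are algebraically independent, so the result is a polynomial identity in them. Setting $\lambda_t=0$ for $t<n$ reduces it to $\kappa_n\lambda_n^2e_n^4=\kappa_0\lambda_n^4e_n^4$. Hence $\kappa_n=0$.

*Step 3: rescaling the last tile.*

Let $T$ be the last tile. Put $J=T$ if there are several tiles, and $J=[-M,n]$ otherwise. Let $u^J$ equal $u$ on $J$ and zero elsewhere, and put $\hat x=x+\kappa_nu^J/2$.

By Step 2, either $p=2$ or $\kappa_n=0$. In both cases

$$\Delta_t\phi=D\phi(w_t(\hat x))\,w_t(u^J),\qquad t\in T,\ \phi\in V.\tag{9}$$

For $t\notin T$, the window at $t$ does not meet $J$.

Choose a nonzero entry $\beta$ of $u^J$. Let $E'\subset E$ be generated by the entries of $\hat x$, $u-u^J$ and $u^J/\beta$. The functionals $\Delta_t$ for $t\notin T$, and $\Delta_t/\beta$ for $t\in T$, have entries in $E'$. Lemma 1 gives $\operatorname{td}E'\ge rn$.

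Take $\alpha\in\mathbb C$ transcendental over $E$. Replace $u^J$ by $\alpha u^J$ and $x$ by $\hat x-\alpha\kappa_nu^J/2$. By (9), this multiplies $\Delta_t$ by $\alpha$ for $t\in T$ and leaves the other functionals unchanged. We obtain a chain for the new input, and $[0,n]$ is again a shortest dependent interval.

By Step 1, the field of the new chain has transcendence degree at most $(2m+1)n$. But it contains $E'$ and $\alpha\beta$, so its transcendence degree is at least $rn+1$. This contradiction proves the lemma. ∎

### C. Unambiguous windows

Let $F_{[a,b]}$ be the polynomial map $(x_{a-M},\dots,x_b)\mapsto(y_a,\dots,y_b)$.

**Lemma 4.** *For every input $x$ there are $a\in[0,\ell]$ and $b\in[2\ell,3\ell]$ with no nonzero ghost on $[a,b]$. Equivalently, the fiber of $F_{[a,b]}$ through $x$ is a single point, and the Jacobian is injective there.*

*Proof.* Suppose that every time in $[2\ell,3\ell]$ is the right endpoint of a branch. Choose a branch ending at $3\ell$, then one ending just before the first starts, and continue until $2\ell$ is covered. These form a chain with more than $\ell$ times, contrary to Lemma 3. So some $b\in[2\ell,3\ell]$ is not the right endpoint of any branch.

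The hypotheses are invariant under time reversal. Hence some $a\in[0,\ell]$ is not the left endpoint of any time-reversed branch.

Suppose that $u$ is a nonzero ghost on $[a,b]$. Let $[a',b']$ be a maximal run of active times, and let $n$ be its length. The run is a chain with one tile, so $n\le\ell$ and the run is not all of $[a,b]$.

If $a'>a$ and $b'=b$, the run is a branch ending at $b$, which has been excluded. The case $a'=a$, $b'<b$ is excluded symmetrically.

In the remaining case, $u$ is inactive at $a'-1$ and $b'+1$. Within $[a'-M,b']$ it is then supported on the $n-M$ positions $[a',b'-M]$. The $n$ independent functionals of the run have entries in a field generated by $m(n+M)+m(n-M)=2mn$ numbers. Lemma 1 gives $rn\le2mn$, which is false. ∎

### D. Proof of part (a)

For an interval $I=[a,b]$, let $B_I$ be the polynomial ring over $\mathbb C$ in the entries of $x_{a-M},\dots,x_b$. Let $A_I$ be the subalgebra generated by the components of $F_I$.

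*If $|I|\ge M$, then $B_I$ is a finite $A_I$-module.* To see this, consider a channel with $2m$ outputs equal to $x_{t,i}^p$ and $x_{t-M,i}^p$, $1\le i\le m$, and with the other outputs zero. The degree-$p$ parts of its map $F_I$ have no common zero except the origin. By elimination theory this is a Zariski-open condition defined over $\mathbb Q$, so it holds for our generic $F$. By the Nullstellensatz, the ideal of these degree-$p$ parts contains every monomial of sufficiently large degree. Induction on the degree shows that the remaining monomials generate $B_I$ over $A_I$.

Fix an input $x$ and take $I=[a,b]$ from Lemma 4. Then $|I|\ge\ell+1\ge M$. Let $\mathfrak m\subset A_I$ be the ideal of elements vanishing at $x$. The finite-dimensional algebra $B_I/\mathfrak mB_I$ has a single point, and its tangent space there is zero. It is therefore $\mathbb C$, which means that

$$B_I=A_I+\mathfrak mB_I.$$

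Nakayama's lemma, applied to $B_I/A_I$, gives $h\in A_I$ with $h(x)=1$ and $hB_I\subset A_I$. The entries of $x_\ell$ belong to $B_I$, since $a\le\ell\le b$.

Now put $A=A_{[0,3\ell]}$ and consider the ideal

$$\mathfrak a=\{h\in A:\ h\,x_{\ell,i}\in A\text{ for }i=1,\dots,m\}.$$

We have just shown that no input is a common zero of $\mathfrak a$. Since $B_{[0,3\ell]}$ is finite over $A$, every maximal ideal of $A$ comes from an input, by the lying-over theorem. Thus $\mathfrak a=A$, and

$$x_\ell=G(y_{3\ell},\dots,y_0)$$

for a polynomial map $G$. Time invariance gives (2) with $\mu=3\ell$ and $\delta=2\ell$.

For a fixed degree of $G$, this identity is a linear system for its coefficients over the field generated by the coefficients of $F$. It therefore has a solution in that field. Since $F$ is generic, the solution is a formal identity with coefficients rational over $\mathbb Q$ in those of $F$. It specializes to every channel at which a common denominator $Q$ is nonzero. ∎

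### E. Proof of part (b)

It suffices to treat $r=2m$, because outputs can be appended or discarded. Let $F^*$ have the outputs

$$x_{t,i}\ \ (2\le i\le m),\qquad x_{t,1}-x_{t-1,1},\qquad x_{t,1}x_{t,i}\ \ (1\le i\le m).$$

Look for a constant input $x_t=c$ and a type 0 ghost $u_t=z^ta$ with $a_1=1$. This requires

$$DF(c,\dots,c)\,(a,z^{-1}a,\dots,z^{-M}a)=0,$$

which is a system of $2m$ equations in the $2m$ unknowns $(c,z,a_2,\dots,a_m)$. For $F^*$ it reads

$$a_i=0\ \ (i\ge2),\qquad 1-z^{-1}=0,\qquad c_i+c_1a_i=0\ \ (i\ge1).$$

The solution $c=0$, $z=1$, $a=(1,0,\dots,0)$ is nondegenerate. By the implicit function theorem, every $F$ near $F^*$ has a solution, and it is real if $F$ is real. Differentiating (2) along $u$ would give $u=0$. So none of these channels has a differentiable FIR equalizer.

If one generic channel had a polynomial FIR equalizer, the specialization argument above would give one for all channels outside a hypersurface. This contradicts the open set just found. Finally, the nongeneric channels form a null set, over $\mathbb R$ and over $\mathbb C$. ∎

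## APPENDIX B: PROOF OF THEOREM 2

For almost every channel, the coefficients and their conjugates are algebraically independent over $\mathbb Q$. Fix such a channel. Let $V$ be the complex span of the dictionary. Define $\Delta^\kappa$, ghosts and chains as before, using the real directional derivative for $\Delta^0$. All fields are now taken closed under conjugation.

The proof of Lemma 1 gives $\operatorname{td}E\ge2rn$, because each free coefficient is accompanied by its conjugate.

Lemma 2 holds with monomials of degree at most three, and with "lie in" replaced by "are algebraic over". Indeed, the linear monomials give $v$ at the lags concerned. Let $\psi$ be a linear form in these lags, with rational coefficients and $\psi(v)\ne0$. Such forms span all linear forms in these lags. Write

$$e=\psi(v),\qquad\psi(w+\kappa v/2)=e(a+ib),\qquad a,b\in\mathbb R.$$

Direct expansion gives

$$\Delta^\kappa(w,v)\big(\psi^2\bar\psi\big)=e^2\bar e\,\big(3a^2+b^2+2iab+\kappa/4\big).$$

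Both $a$ and $b$ are algebraic over $\mathbb Q(3a^2+b^2,\,ab)$, which proves the assertion.

Step 1 of Lemma 3 now shows that $E$ is algebraic over the field generated by (8) and its conjugates. So every shortest dependent chain on $[0,n]$ satisfies $\operatorname{td}E\le2(2m+1)n$.

Steps 2 and 3 are replaced by a phase rotation. Let $\beta$ be a nonzero entry of $u$. Let $E'$ be generated by $|\beta|^2$, the entries of $x/\beta$ and $u/\beta$, and their conjugates. Each dictionary monomial satisfies $\phi(\beta w)=\beta|\beta|^{2k}\phi(w)$. Hence all $\Delta_t/\beta$ have entries in $E'$, and $\operatorname{td}E'\ge2rn$.

Choose $\alpha$ on the unit circle, transcendental over $E$. The pair $(\alpha x,\alpha u)$ has functionals $\alpha\Delta_t$, so it is another shortest dependent chain. Its field contains $E'$ and $\alpha\beta$, and thus has transcendence degree at least $2rn+1$. This contradicts Step 1.

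The functionals of a chain are therefore independent. The bound $|I|\le\ell$ and Lemma 4 follow as before, with both sides of each count doubled.

Let $X$ be the compact set of segments $(x_{-M},\dots,x_{3\ell})$ with $\|x_t\|\le R$. For $x\in X$, choose $[a,b]$ by Lemma 4. The map $F_{[a,b]}$ is an immersion at $x$, so it has a smooth left inverse on a neighborhood $U$ of $(x_{a-M},\dots,x_b)$.

The fiber through $x$ is a single point. By compactness, every segment in $X$ whose outputs on $[a,b]$ are sufficiently close to those of $x$ has its restriction to $[a-M,b]$ in $U$. We obtain an open set $O_x$ containing $F_{[0,3\ell]}(x)$, and a smooth map $G_x$ on $O_x$, which returns the sample at time $\ell$ of every segment in $X$ whose output lies in $O_x$.

Finitely many of the sets $O_x$ cover the compact set $F_{[0,3\ell]}(X)$. Combining the maps $G_x$ by a smooth partition of unity gives $G$. ∎

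## APPENDIX C: PROOF OF THEOREM 3

### A. A lemma on time-varying linear filters

Let $\mathbb K$ be a field of characteristic zero. Consider operators on bi-infinite sequences of the form

$$(L\xi)_t=\sum_{j=0}^MN_{t,j}\xi_{t-j}+\Theta\xi_{t-d},$$

where the matrices $N_{t,j}$ have entries in $\mathbb K$. The matrix $\Theta$ is block diagonal, with blocks of sizes $(m_k+1)\times m_k$, $m_k\ge0$. The entries of its blocks are algebraically independent over $\mathbb K$. For a scalar sequence $u$, let $e_iu$ be the sequence with $u$ in row $i$ and zeros elsewhere.

**Lemma 5.** *Over every extension field of $\mathbb K(\Theta)$:*

*(i) $L$ is injective.*

*(ii) If $e_iu$ is in the range of $L$ for every row $i$ of one block, then $u=0$.*

*Proof.* Applying a $\mathbb K(\Theta)$-linear functional entrywise to a counterexample reduces the claims to the field $\mathbb K(\Theta)$.

Choose a block with $m_k\ge1$. Let $\theta$ be its entry in the last row $\rho$ and last column $\gamma$. Let $\mathbb K'$ be generated over $\mathbb K$ by the other entries of $\Theta$. Deleting row $\rho$ from $L$ gives an operator $L_0$ over $\mathbb K'$. Deleting column $\gamma$ as well gives an operator $L_1$ of the original form, with $m_k$ reduced by one.

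The kernel of $L_0$ is finite-dimensional. To see this, keep the first $m_j$ rows of each block $j$. On $n$ consecutive times, consider the square minor whose columns are the samples at positions $t-d$. Its top-degree part in $\Theta$ is the product of the $n$th powers of the block determinants, so it is nonzero. The solution space on every finite interval thus has dimension at most $M\sum_jm_j$, and the same bound holds on $\mathbb Z$.

Call a sequence *tame* if it is a finite $\mathbb K'(\theta)$-linear combination of $\mathbb K'$-valued sequences. If $L_0\xi$ is tame, then $\xi$ is tame. Indeed, write $L_0\xi$ in terms of $\mathbb K'$-valued sequences $\eta_1,\dots,\eta_s$. The $\mathbb K'$-valued preimages of their span form a finite-dimensional space $S$. Every $\mathbb K'$-linear functional on $\mathbb K'(\theta)$ maps $\xi$ entrywise into $S$. Subtract from $\xi$ the combination of a basis of $S$ that matches it on $\dim S$ coordinates determining the elements of $S$. Every functional kills the difference, so the difference is zero.

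A nonzero tame sequence has a finite *degree*, the largest degree in $\theta$ of its entries. We give the zero sequence degree $-\infty$.

Suppose that $L\xi=\eta$, where $\xi\neq0$ and $\eta$ is tame and zero in row $\rho$. Then $\xi$ is tame. Put $D=\max(\deg\xi,\deg\eta)$, and let $\xi^*,\eta^*$ be the coefficients of $\theta^D$ in the expansions at infinity. Row $\rho$ says that $\theta\xi_{t-d,\gamma}$ is a $\mathbb K'$-linear combination of entries of $\xi$. Therefore, with the deleted row and column omitted in the second equation,

$$\xi^*_\gamma=0,\qquad L_1\xi^*=\eta^*.\tag{10}$$

Part (i) follows by induction on $\sum_km_k$, the case with no columns being trivial. If $L\xi=0$ and $\xi\ne0$, then (10) gives a nonzero element of the kernel of $L_1$.

For (ii), use induction on $m_k$ for the block in question. If $m_k=0$, the block has a single row. Deleting that row leaves an injective operator by (i). So $L\xi=e_iu$ forces $\xi=0$ and $u=0$.

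Let $m_k\ge1$, and suppose that $L\xi^{(i)}=e_iu$ for all rows of the block, with $u\ne0$. Since $L_0\xi^{(\rho)}=0$, the sequence $\xi^{(\rho)}$ is tame, and hence so is $u$. For $i\ne\rho$, equation (10) and the injectivity of $L_1$ give $\deg\xi^{(i)}\le\deg u$. Equation (10) then shows that $e_iu^*$ is in the range of $L_1$, where $u^*\ne0$ is the leading coefficient sequence of $u$. This holds for all remaining rows of the block, contrary to the induction hypothesis. ∎

### B. Reduction to the lemma

We may take $r=m+1$. In the complex case, append the conjugate of (3) and regard $\bar x$ and $\bar\Theta$ as independent symbols. The enlarged tap matrix, still denoted by $\Theta$, is then block diagonal with one or two blocks of size $(m+1)\times m$.

Let $k_0$ be generated by the coefficients of $N$ and their conjugates. Treat the block entries of $\Theta$ and all input entries as indeterminates. Let $\Omega$ be an algebraic closure of $k_0(\Theta,x)$. The linearization $L(x)$ of the channel has the form in Lemma 5, with $\mathbb K=k_0(x)$.

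For a fixed block, consider the system

$$\big(L(x)\xi^{(i)}\big)_t=e_iu_t\qquad\text{for all rows }i\text{ of the block}.\tag{11}$$

We claim that any solution over $\Omega$ on the times $|t|\le\nu$ has $u_0=0$.

A *state* consists of $M$ consecutive samples of all the $\xi^{(i)}$. The state space has dimension at most $\nu$. Let $Z_n(t)$ be the subspace of states ending at time $t$ that can be continued through the next $n$ equations. These subspaces decrease with $n$. Their dimensions do not depend on $t$, because the time shift is an automorphism of $k_0(\Theta,x)$.

The space $Z_{n+1}(t)$ consists of the states having a successor in $Z_n(t+1)$. Hence the sequence of subspaces is constant once two successive terms agree, and $Z_\nu(t)=Z_{\nu+1}(t)$. Every state in $Z_\nu(t)$ can therefore be continued forever. The same holds backward in time. A solution on $|t|\le\nu$ thus yields a bi-infinite solution with the same $u_0$, and Lemma 5(ii) proves the claim.

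Let $\sigma$ be any automorphism of $\Omega$ fixing

$$E=k_0(\Theta,y_{-\nu},\dots,y_\nu),$$

and put $x'=\sigma x$. The inputs $x$ and $x'$ have the same outputs for $|t|\le\nu$. The claim also holds for $L(x')$, which is the image of $L(x)$ under $\sigma$.

Fix an input coordinate $j$. For each row $i$ of its block, extend the derivation $\partial/\partial\Theta_{ij}$ to $\Omega$, and call the extension $\partial_{ij}$. It vanishes on $k_0(x)$. Differentiating the equality of the outputs gives

$$\big(L(x')\,\partial_{ij}x'\big)_t=e_i\,(x_{t-d,j}-x'_{t-d,j}),\qquad|t|\le\nu.$$

This is (11) for $L(x')$, so $x'_{-d,j}=x_{-d,j}$. Every automorphism of $\Omega$ over $E$ therefore fixes $x_{-d}$. In characteristic zero, this means that the entries of $x_{-d}$ belong to $E$.

Clearing denominators gives a polynomial identity

$$Q(\Theta,y_{-\nu},\dots,y_\nu)\,x_{-d}=P(\Theta,y_{-\nu},\dots,y_\nu),$$

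in which $Q$ becomes a nonzero polynomial in $(\Theta,x)$ after (3) is substituted. For numerical $\Theta$ outside a proper real algebraic set, it remains a nonzero polynomial in the input and, in the complex case, its conjugate. Its zero set then has Lebesgue measure zero. Taking $G=P/Q$ and shifting time completes the proof. ∎

## REFERENCES

[1] G. Mileounis, B. Babadi, N. Kalouptsidis, and V. Tarokh, "An adaptive greedy algorithm with application to nonlinear communications," *IEEE Trans. Signal Process.*, vol. 58, no. 6, 2010.

[2] J. L. Massey and M. K. Sain, "Inverses of linear sequential circuits," *IEEE Trans. Comput.*, vol. C-17, no. 4, 1968.

[3] M. Miyoshi and Y. Kaneda, "Inverse filtering of room acoustics," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 36, no. 2, 1988.

[4] L. Tong, G. Xu, and T. Kailath, "Blind identification and equalization based on second-order statistics: A time domain approach," *IEEE Trans. Inf. Theory*, vol. 40, no. 2, 1994.

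[5] M. Schetzen, "Theory of pth-order inverses of nonlinear systems," *IEEE Trans. Circuits Syst.*, vol. 23, no. 5, 1976.

[6] G. B. Giannakis and E. Serpedin, "Linear multichannel blind equalizers of nonlinear FIR Volterra channels," *IEEE Trans. Signal Process.*, vol. 45, no. 1, 1997.

[7] R. López-Valcarce and S. Dasgupta, "Blind equalization of nonlinear channels from second-order statistics," *IEEE Trans. Signal Process.*, vol. 49, no. 12, pp. 3084–3097, 2001.

[8] H. Whitney, "Differentiable manifolds," *Ann. of Math.*, vol. 37, 1936.

[9] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[10] E. Busvelle and J.-P. Gauthier, "On determining unknown functions in differential systems, with an application to biological reactors," *ESAIM Control Optim. Calc. Var.*, vol. 9, 2003.

[11] M. Castella, "Inversion of polynomial systems and separation of nonlinear mixtures of finite-alphabet sources," *IEEE Trans. Signal Process.*, vol. 56, no. 8, 2008.

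[12] R. M. Cohn, *Difference Algebra*. Interscience, 1965.

[13] G. Pogudin, "A primitive element theorem for fields with commuting derivations and automorphisms," arXiv:1812.11375.
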